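# Online Resource Allocation without Invertibility: Near-Optimal Regret for Tame Rewards of a Scalar Hidden State

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker repeatedly divides a budget among $K$ entities and observes their rewards. Each reward is a known function of the entity's budget and a scalar hidden state. If this function is invertible, the reward reveals the state. Otherwise, the general method available for continuous budgets is discretization, with regret of order $T^{2/3}$ over $T$ rounds.

We show that invertibility is unnecessary for *tame* rewards, a class covering Lipschitz semi-algebraic functions and finite minima and maxima of analytic functions. For Lipschitz tame rewards, continuous budgets and a downward-closed feasible set, the minimax regret is $\tilde\Theta(K\sqrt T)$, even for adversarial states. Additive, allocation-independent, zero-mean noise of amplitude $\sigma$ changes this to $\tilde\Theta(K\sqrt T+K(\sigma T)^{2/3})$.

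For $A$ budget levels and $T\ge A^5$, we also determine the minimax regret, up to logarithms, for tame rewards with Hölder pieces, jumps and anti-concentration. For continuous noiseless rewards and unrestricted states, polynomial dependence on $A$ disappears exactly when the Hölder exponent is at least $1/2$. The main idea is to split the observed reward into nonlinear layers, each of which is nearly a linear bandit.

**KEYWORDS:** resource allocation, correlated bandits, latent random source, minimax regret

## 1 INTRODUCTION

### 1.1 Background and Motivation

Power control, server assignment and admission control share a common model. Entity $k$ receives a budget $a_k$ and returns $f_k(a_k,X_k)$, where $X_k$ is a hidden quantity such as interference or load. The task is

$$\text{maximize}\quad \mathbb E\Big[\sum_{k=1}^K f_k(a_k,X_k)\Big]\qquad\text{subject to}\quad \sum_{k=1}^K a_k\le Q .$$

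A physical model often supplies $f_k$, while the behavior of $X_k$ has to be learned from the rewards.

Zuo and Joe-Wong [2] obtain $\tilde O(T^{2/3})$ regret for continuous budgets by discretization. They suggest that information about $X_k$ carried by the rewards should allow better bounds. Gupta, Zuo, Joe-Wong, Joshi and Yağan [1] exploit this information through *pseudo-rewards*, which are optimistic estimates of what other budgets would have earned. For continuous budgets they distinguish two cases [1, Section 5]. With invertible rewards they recover $X_k$, and with non-invertible rewards they return to discretization.

Caps, timeouts and congestion all destroy invertibility, so the second case is common. It also appears harder. On a flat part of $f_k(a,\cdot)$, a whole interval of states gives the same feedback, and this interval moves with $a$. We ask how much this loss of information costs.

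### 1.2 Main Contributions

Throughout, the reward functions are known and tame (Definition 1). States are scalar, except in Proposition 1. Observation noise is bounded, has mean zero, and does not depend on the current allocation.

**Square-root regret without invertibility.** For noiseless Lipschitz rewards and continuous, downward-closed budgets, we obtain regret $\tilde O(K\sqrt T)$ (Theorem 3). We assume no concavity, monotonicity or unimodality, and nothing about the states. Regret $\Omega(K\sqrt T)$ is unavoidable even when the states are revealed. In the worst case over this class, non-invertibility therefore costs only logarithmic factors.

**The effective number of budget levels.** With $A$ levels, we obtain regret $\tilde O(K\sqrt{A_{\rm eff}T})$, where

$$A_{\rm eff}=1+A\,(A^{-\alpha}+\sigma)^{2c+\gamma}. \tag{1}$$

Here $\alpha$ is the Hölder exponent in the state, $\sigma$ is the noise amplitude, and $\gamma$ measures anti-concentration of the rewards. We set $c=1$ for continuous rewards and $c=0$ when jumps are allowed. The bound is tight up to logarithms for every choice of these parameters when $T\ge A^5$ (Theorems 1 and 2).

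**A gap bound that does not count competitive arms.** For i.i.d. states with a unique optimum and gap $\Delta$, the same algorithm has regret $\tilde O(K^2A_{\rm eff}/\Delta)$. For noiseless Lipschitz rewards this is polylogarithmic in both $A$ and $T$. The bound in [1] instead has a logarithmic term for each arm that its pseudo-rewards cannot rule out.

### 1.3 Related Works

Latent-source bandits and pseudo-rewards were developed in [3, 4] and extended to resource allocation in [1]. These works give bounded regret on favorable instances, which our bounds do not recover. Karajgikar, Borrero and Vogiatzis [5] characterize when greedy learning has bounded regret in finite problems with deterministic feedback.

Square-root regret is known for particular shapes. Examples are concave rewards [6], the adversarial censored newsvendor [7], and a threshold-activation allocation model under an interior-optimum condition [8]. The newsvendor result is closest in spirit, since it also learns from a known non-invertible function of a scalar. In contrast, Lipschitz bandits [9] and posted pricing [10] have rate $T^{2/3}$. Lattimore [11] characterizes partial monitoring with infinitely many outcomes through an information ratio, which must then be evaluated for the class at hand.

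We borrow several tools:

- the linear-bandit estimator [12] and optimistic bias [13];
- entropy regularization of marginals [14], with the learning rate and self-bounding analysis of Ito, Tsuchiya and Honda [15];
- the balance between range and complexity across scales that underlies chaining [16];
- derivative estimates in the style of Bombieri and Pila [17], and cutoffs made by iterated averaging [18].

The new ingredient is the decomposition of the *observed value* in Lemmas 2 and 3.

## 2 PROBLEM SETUP

### 2.1 Online Resource Allocation

Let $\mathcal A$ be a set of $A\ge2$ budgets, and let $\mathcal S\subseteq\mathcal A^K$ be any nonempty feasible set. The functions $f_k:\mathcal A\times[0,1]\to[0,1]$ and the horizon $T\ge2$ are known.

In round $t$, the learner chooses $S_t=(a_{k,t})_k\in\mathcal S$ and the environment chooses $(X_{k,t},\xi_{k,t})_k$. The two choices are conditionally independent given the past. The learner observes

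$$R_{k,t}=f_k(a_{k,t},X_{k,t})+\xi_{k,t},\qquad k=1,\dots,K .$$

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the entire past. We assume $|\xi_{k,t}|\le\sigma\le1$ and $\mathbb E_t\xi_{k,t}=0$. The feedback in [1] is the case $\sigma=0$. States may depend on the past and on each other. The regret is

$$\mathrm{Reg}(T)=\sup_{(a_k)\in\mathcal S}\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big[f_k(a_k,X_{k,t})-f_k(a_{k,t},X_{k,t})\big].$$

Put $\Lambda=\ln(eAT)$. The notation $\tilde O$ hides powers of $\Lambda$ and constants of the reward class.

### 2.2 Tame Reward Functions

Fix $L\ge1$ and $\alpha\in(0,1]$.

**Definition 1 (Tame rewards).** *Let $r\ge2$ be an integer. A function $u:[0,1]\to[0,1]$ is $(m,r)$-tame if there is a set $Z\subset[0,1]$ of at most $m$ points, including $0$ and $1$, with the following property. On each component of $[0,1]\setminus Z$, the function $u$ is $C^r$ and*

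$$|u(x)-u(x')|\le L|x-x'|^\alpha, \tag{2}$$

$$|u^{(r)}(x)|\le\big(2r/\operatorname{dist}(x,Z)\big)^r. \tag{3}$$

*The rewards are tame if, for some constant $m_0$, every $f_k(a,\cdot)$ is $(m_0r,r)$-tame for every $r\ge2$.*

The set $Z$ may depend arbitrarily on $k$ and $a$. We set $c=1$ if all $f_k(a,\cdot)$ are required to be continuous, and $c=0$ otherwise.

Finally, let $B\ge1$ and $\gamma\in[0,1]$ satisfy

$$\mathbb P_t\big(f_k(a,X_{k,t})\in I\big)\le B|I|^\gamma \tag{4}$$

for all $k,a,t$ and all intervals $I$ of positive length. For $\gamma=0$ this imposes nothing. The learner knows all these parameters.

Condition (3) holds automatically for broad classes of formulas.

**Lemma 1.** *Let $f:[0,1]^2\to[0,1]$. Every section $f(a,\cdot)$ is $C^r$ and satisfies (3) outside a set $Z$ of size at most $m$, where, uniformly in $a$:*

1. *$m=m(r)<\infty$ if $f$ is definable in an o-minimal expansion of the real field;*
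2. *$m=O(r)$ if $f$ is semi-algebraic;*
3. *$m=O(1)$ if $f$ is built by finitely many minima and maxima from functions analytic on a neighborhood of $[0,1]^2$.*

The first class includes all bounded functions built from arithmetic, comparisons, $\exp$, $\log$ and restricted analytic functions [20]. We prove the lemma in Section 6.

## 3 PROPOSED ALGORITHM

### 3.1 Layers of the Observed Reward

After playing $a$, the learner can evaluate any function of the observed reward. We look for functions that are approximately linear in features shared by all budgets.

**Definition 2 (Layering).** *A layering of an entity with reward $f$ consists of finitely many layers $j$. Each has a number $v_j>0$, a map $\psi_j:[0,1]\times[-\sigma,\sigma]\to\mathbb R^{d_j}$, and, for each $a$, a function $g_{j,a}:\mathbb R\to\mathbb R$ and a vector $\theta_j(a)\in\mathbb R^{d_j}$. We require $\sum_jg_{j,a}(y)=y$ and, for all arguments,*

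$$\big|g_{j,a}(f(a,x)+\xi)-\theta_j(a)^\top\psi_j(x,\xi)\big|\le v_j/T, \tag{5}$$

$$\mathbb E_t\big[g_{j,a}(f(a,X_t)+\xi_t)^2\big]\le v_j^2 . \tag{6}$$

*The cost of the layering is $\sum_jv_j\sqrt{d_j}$.*

Suppose that every entity has a layering of cost at most $\rho$, with $\rho\ge1$. Lemma 3 constructs one from the known functions and parameters.

### 3.2 Layered Pseudo-Rewards

Discard any pair $(k,a)$ that occurs in no feasible allocation. Fix an entity, a distribution $p$ of full support on its remaining budgets, and $\beta>0$. With $+$ denoting the pseudoinverse, let

$$\Sigma_j=\sum_ap(a)\theta_j(a)\theta_j(a)^\top,\qquad \|\theta\|_j^2=\theta^\top\Sigma_j^+\theta,\qquad U(a)=\sum_jv_j\|\theta_j(a)\|_j .$$

**Definition 3 (Layered pseudo-reward).** *After playing $a'\sim p$ and observing $R$, set*

$$\hat y(a)=\sum_j\theta_j(a)^\top\Sigma_j^+\theta_j(a')\,g_{j,a'}(R),\qquad b(a)=\frac{U(a)^2}{4\beta}+\frac{U(a)+\rho}{T}.$$

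*The pseudo-reward is $s(a)=\min\{\hat y(a),\beta\}+b(a)$ if $b(a)\le1$, and $s(a)=1$ otherwise.*

As in [1], the pseudo-reward is optimistic and defaults to the largest reward when information is lacking. Here optimism is required only on average over the learner's randomization.

### 3.3 The Allocation Rule

Let $\mathcal P$ be the polytope of marginals $p=(p_1,\dots,p_K)$ of distributions on $\mathcal S$. Let $H(p)$ be the sum of the Shannon entropies of the $p_k$. Set $\lambda=\rho\sqrt{K\Lambda}$, $\beta_0=0$ and $G_0=K\ln A$. In round $t$:

1. Set $\beta_t=\beta_{t-1}+\lambda/\sqrt{G_{t-1}}$.
2. Choose $p_t\in\mathcal P$ maximizing $\langle p,\sum_{\tau<t}s_\tau\rangle+\beta_tH(p)$.
3. Play a random $S_t\in\mathcal S$ with marginals $p_t$.
4. For each entity, compute $s_t(k,\cdot)$ from Definition 3 using $p_{k,t}$ and $\beta_t$. Set $G_t=G_{t-1}+H(p_t)$.

Entropy has infinite slope at zero, so $p_t$ has full support. For a single budget constraint on a uniform grid, allocations are paths in the usual knapsack graph. Step 2 is then a convex program of polynomial size, and Step 3 samples a path from a flow.

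## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Results

**Theorem 1 (Upper bound).** *In the model of Section 2, suppose every $f_k(a,\cdot)$ is $(m,r)$-tame and (4) holds. For a constant $C$ depending only on $L$ and $\alpha$, put*

$$\Gamma=C\sqrt{Bm^3r}\,(AT)^{2/r}\Lambda^3\sqrt{A_{\rm eff}} .$$

*The algorithm satisfies $\mathrm{Reg}(T)\le K\Gamma\sqrt T$. If the environment is i.i.d. and one allocation beats every other by at least $\Delta>0$ in expected reward, it also satisfies*

$$\mathrm{Reg}(T)\le K\Gamma+K^2\Gamma^2/\Delta .$$

*For tame rewards, taking $r=\lceil\Lambda\rceil$ gives $\Gamma=\tilde O(\sqrt{A_{\rm eff}})$.*

**Theorem 2 (Lower bound).** *There are absolute constants $L,B,m,c_0>0$ with the following property. Take any $\alpha,\gamma,c,\sigma,K,A$ and $T\ge A^5$, and let $\mathcal S=\mathcal A^K$. There are piecewise linear rewards, $(m,r)$-tame for all $r\ge2$ and continuous if $c=1$, for which every algorithm has*

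$$\mathrm{Reg}(T)\ge c_0K\sqrt{A_{\rm eff}T}$$

*in some i.i.d. environment satisfying (4).*

### 4.2 Proof of Theorem 1

The singular points of $f(a,\cdot)$ move with $a$, which obstructs accurate approximation in a small common linear space. However, they occupy only a few *reward levels*. Composing with a function that is flat near those levels removes the singularities, and the learner can perform this composition without knowing the state.

**Lemma 2 (Flattening).** *Let $u$ be $(m,r)$-tame, and continuous if $c=1$. Let $\varepsilon,w\in(0,1]$ with $w\ge32\sigma$. Define*

$$n=\lceil\ln(1/\varepsilon)\rceil+2,\qquad \varepsilon'=\frac{\varepsilon w}{32(n+1)},\qquad h=\frac{(\varepsilon')^{1/r}}{4e}\Big(\frac{w}{32L}\Big)^{1/\alpha}.$$

*There are a function $\varphi:\mathbb R\to\mathbb R$ and a set $V$ of at most $3m$ points such that:*

*(a) $|\varphi(y)-y|\le3(mw)^c\,\mathbb 1\{\operatorname{dist}(y,V)\le3w\}$ for all $y$.*

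*(b) For every closed interval $I\subseteq[0,1]$ of length at most $h$, the function $\varphi(u(x)+\xi)$ is within $\varepsilon$ of a polynomial on $I\times[-\sigma,\sigma]$. This polynomial has degree less than $nr$ in $x$ and less than $n$ in $\xi$.*

**Proof.** Let $V$ consist of the values and one-sided limits of $u$ at the points of $Z$. The limits exist by (2). Put $\mathcal N=\{y:\operatorname{dist}(y,V)\le2w\}$.

Define $\pi(y)=y$ outside $\mathcal N$. On each component of $\mathcal N$, let $\pi$ equal the component's midpoint if $c=1$, and zero if $c=0$. Since $\mathcal N\subseteq[-2,3]$, we have $|\pi(y)-y|\le3$. If $c=1$, then $|V|\le m$, so also $|\pi(y)-y|\le2mw$.

Let $Y$ be a sum of $n+1$ independent uniform variables on $[-\frac w{n+1},\frac w{n+1}]$, and set

$$\varphi(y)=\mathbb E\,\pi(y+Y).$$

As $|Y|\le w$ and $\mathbb EY=0$, part (a) follows. Moreover, $\varphi=\pi$ within distance $w$ of $V$. The derivative of each uniform density is a measure of total variation $(n+1)/w$. Placing derivatives on distinct factors of the convolution gives

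$$|\varphi'|\le4(n+1)/w,\qquad |\varphi^{(n)}|\le3\big((n+1)/w\big)^n. \tag{7}$$

For (b), put $D=\frac12(w/(32L))^{1/\alpha}$, so that $h\le D$.

*Case 1: $\operatorname{dist}(I,Z)\le D$.* Every $x\in I$ is within $2D$ of its nearest point of $Z$. By (2), $u(x)$ is within $w/32$ of $V$, so $u(x)+\xi$ is within $w$ of $V$. If $c=0$, then $\varphi(u(x)+\xi)=0$. If $c=1$, the values $u(x)+\xi$ form a connected subset of $\mathcal N$, so $\varphi(u(x)+\xi)$ is constant.

*Case 2: $\operatorname{dist}(I,Z)>D$.* Fix $x_0\in I$, and let $P$ be the Taylor polynomial of $u$ at $x_0$ of degree $r-1$. By (3) and $r!\ge(r/e)^r$,

$$|u-P|\le(2eh/D)^r=\varepsilon'\quad\text{on } I .$$

Hence $|P(x)+\xi-u(x_0)|\le\varepsilon'+Lh^\alpha+\sigma\le3w/32$. Let $F$ be the Taylor polynomial of $\varphi$ at $u(x_0)$ of degree $n-1$. Using (7) and $(n+1)^n/n!\le e^n$,

$$|\varphi(u(x)+\xi)-F(P(x)+\xi)|\le\frac{4(n+1)\varepsilon'}{w}+3\Big(\frac{3e}{32}\Big)^n\le\frac\varepsilon8+3^{1-n}\le\varepsilon .$$

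The polynomial $F(P(x)+\xi)$ has the required degrees. ∎

We now flatten at every dyadic width and take differences. Finer layers have larger dimension but smaller second moment.

**Lemma 3.** *Under the assumptions of Theorem 1, every entity has a layering of cost at most*

$$C'\sqrt{Bm^3r}\,(AT)^{2/r}\Lambda^2\sqrt{A_{\rm eff}},$$

*where $C'\ge1$ depends only on $L$ and $\alpha$.*

**Proof.** Any layer satisfies (5) exactly in dimension $A$. To see this, take $\theta(a)$ to be the $a$-th unit vector and let $\psi$ list the layer's values for all budgets.

Put $W=A^{-\alpha}+\sigma$. If $W>1/32$, use the single layer $g(y)=y$ with $d=A$ and $v=2$. This suffices because $A\le32^3A_{\rm eff}$.

Otherwise, let $w_j=2^{-j}$ and let $J\ge0$ be the largest index with $w_J\ge32W$. Then

$$32/A\le32A^{-\alpha}\le w_J<64W,\qquad J\le\log_2A .$$

For $0\le j\le J$, let $\varphi_{j,a}$ come from Lemma 2 with $u=f(a,\cdot)$, $w=w_j$ and $\varepsilon=(AT)^{-2}$. Denote the interval length in that lemma by $h_j$. Here $n=O(\Lambda)$ and $1/\varepsilon'\le(AT)^4$. Define

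$$g_{0,a}=\varphi_{0,a},\qquad g_{j,a}=\varphi_{j,a}-\varphi_{j-1,a}\quad(1\le j\le J),\qquad g_{J+1,a}=\mathrm{id}-\varphi_{J,a}.$$

These functions sum to the identity.

*Second moments.* Let $R=f(a,X_t)+\xi_t$. If $\varphi_{j,a}(R)\ne R$, then $f(a,X_t)$ lies within $4w_j$ of $V$. By (4), this has conditional probability at most $24mBw_j^\gamma$. Lemma 2(a) gives

$$\big(\mathbb E_t(\varphi_{j,a}(R)-R)^2\big)^{1/2}\le\tau_j:=15\sqrt{Bm^3}\,w_j^{c+\gamma/2}.$$

We have $\tau_{j-1}\le3\tau_j$ and $|R|\le2$. Thus (6) holds with $v_j=4\tau_j$ for $j\le J$ and $v_{J+1}=\tau_J$.

*Dimensions.* Divide $[0,1]$ into $\lceil1/h_j\rceil$ equal intervals. Let $E_j$ be the space of functions of $(x,\xi)$ that are polynomial on each interval, with the degrees in Lemma 2(b). This space does not depend on $a$. Put $E_{-1}=\{0\}$.

For $j\le J$, the function $g_{j,a}(f(a,x)+\xi)$ is within $2\varepsilon\le v_j/T$ of $E_j+E_{j-1}$. Taking a basis of this space as $\psi_j$ gives (5) with

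$$d_j\le24\,n^2r\,(32L/w_j)^{1/\alpha}(AT)^{4/r}.$$

For the last layer, use $d_{J+1}=A$.

*Cost.* For $j\le J$, the bound on $v_j^2d_j$ depends on $j$ only through $w_j^{2c+\gamma-1/\alpha}$. This quantity is monotone in $j$. It equals $1$ at $j=0$ and is at most $A(64W)^{2c+\gamma}$ at $j=J$. It is therefore always at most $64^3A_{\rm eff}$. Similarly, $v_{J+1}^2d_{J+1}=O(Bm^3A_{\rm eff})$. Summing $v_j\sqrt{d_j}$ over the $O(\Lambda)$ layers proves the lemma. ∎

**Lemma 4.** *Fix an entity and a round, and let $\mu(a)=\mathbb E_tf(a,X_t)$. Then $s(a)-1\le\beta$, and*

$$\mu(a)\le\mathbb E_ts(a)\le\mu(a)+2b(a),\qquad \mathbb E_t(s(a)-1)^2\le2U(a)^2+2,\qquad \sum_ap(a)U(a)^2\le\rho^2 .$$

**Proof.** We have $\sum_ap(a)\|\theta_j(a)\|_j^2=\operatorname{rank}\Sigma_j\le d_j$. Minkowski's inequality gives the last claim. Next,

$$\sum_{a'}p(a')\big(\theta_j(a)^\top\Sigma_j^+\theta_j(a')\big)^2=\|\theta_j(a)\|_j^2. \tag{8}$$

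Conditional independence, (6), (8) and Minkowski's inequality give $\mathbb E_t\hat y(a)^2\le U(a)^2$.

To bound the bias, fix $(x,\xi)$ and replace $g_{j,a'}(R)$ in $\hat y(a)$ by $\theta_j(a')^\top\psi_j(x,\xi)$. By (5) and (8), the average over $a'$ changes by at most $U(a)/T$. Since $\theta_j(a)$ lies in the range of $\Sigma_j$, the new average is $\sum_j\theta_j(a)^\top\psi_j(x,\xi)$. By (5), this is within $\rho/T$ of $f(a,x)+\xi$. Hence

$$|\mathbb E_t\hat y(a)-\mu(a)|\le(U(a)+\rho)/T .$$

If $b(a)\le1$, the remaining claims follow from $0\le y-\min\{y,\beta\}\le y^2/(4\beta)$ and $|s(a)-1|\le|\hat y(a)|+1$. If $b(a)>1$, they follow from $s(a)=1$ and $\mu(a)\in[0,1]$. ∎

**Proof of Theorem 1.** Let $\rho$ be the bound in Lemma 3. Put $z_t=s_t-\mathbf 1$ and

$$\Phi_t(p)=\Big\langle p,\sum_{\tau<t}z_\tau\Big\rangle+\beta_tH(p),\qquad M_t=\max_{p\in\mathcal P}\{\Phi_t(p)+\langle p,z_t\rangle\},\qquad M_0=0 .$$

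The point $p_t$ maximizes $\Phi_t$. First-order optimality gives

$$\Phi_t(p)\le\Phi_t(p_t)-\beta_t\sum_k\mathrm{KL}(p_k\|p_{k,t}).$$

Apply the variational formula for relative entropy, and then $e^y\le1+y+y^2$ for $y\le1$. Since $z_t\le\beta_t$, we obtain

$$M_t\le\Phi_t(p_t)+\beta_t\sum_k\ln\sum_ap_{k,t}(a)e^{z_t(k,a)/\beta_t}\le\Phi_t(p_t)+\langle p_t,z_t\rangle+\frac{\langle p_t,z_t^2\rangle}{\beta_t}.$$

Also, $\Phi_t(p_t)\le M_{t-1}+(\beta_t-\beta_{t-1})H(p_t)$. The indicator vector $p^*$ of any feasible allocation satisfies $\langle p^*,\sum_tz_t\rangle\le M_T$. Telescoping yields

$$\sum_t\langle p^*-p_t,s_t\rangle\le\sum_t\frac{\lambda H(p_t)}{\sqrt{G_{t-1}}}+\sum_t\frac{\langle p_t,z_t^2\rangle}{\beta_t}.$$

Because $H\le G_0$, we have $G_{t-1}\ge\sum_{\tau\le t}H(p_\tau)$. The first sum on the right is therefore at most $2\lambda\sqrt{G_T}$. Moreover, $\beta_t\ge\lambda t/\sqrt{G_T}$, so $\sum_t\beta_t^{-1}\le\Lambda\sqrt{G_T}/\lambda$.

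Both $p_t$ and $\beta_t$ are determined by the past. By Lemma 4, replacing pseudo-rewards by conditional mean rewards costs at most

$$2\langle p_t,b_t\rangle\le K\rho^2/(2\beta_t)+4K\rho/T$$

in round $t$. The lemma also gives $\mathbb E_t\langle p_t,z_t^2\rangle\le4K\rho^2$. Consequently,

$$\mathrm{Reg}(T)\le\Big(2\lambda+\frac{4.5K\rho^2\Lambda}{\lambda}\Big)\mathbb E\sqrt{G_T}+4K\rho\le11\rho\sqrt{K\Lambda\,\mathbb EG_T}, \tag{9}$$

where the last step uses $\Lambda G_T\ge K$. Since $G_T\le2KT\Lambda$, the regret is at most $16K\rho\Lambda\sqrt T$. This is the first claim, with $\Gamma=16\rho\Lambda$.

In the i.i.d. case, let $(a_k^*)$ be optimal and put $y_{k,t}=1-p_{k,t}(a_k^*)$. A suboptimal allocation is played with conditional probability at least $\max_ky_{k,t}$. Hence

$$\mathbb E\sum_{k,t}y_{k,t}\le K\,\mathrm{Reg}(T)/\Delta .$$

A distribution on at most $A$ points with an atom of mass $1-y$ has entropy at most $y\ln(eA/y)\le y\ln(AT)+1/T$. It follows that $\mathbb EG_T\le K\Lambda(1+\mathrm{Reg}(T)/\Delta)$. Substitution in (9) gives

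$$\mathrm{Reg}(T)^2\le K^2\Gamma^2\big(1+\mathrm{Reg}(T)/\Delta\big),$$

which implies the second claim. ∎

### 4.3 Proof of Theorem 2

We use the standard change-of-measure argument [13] in the following form.

**Lemma 5.** *Consider i.i.d. feedback models $P_0,\dots,P_N$, with $N\ge2$, and disjoint action sets $\mathcal A_1,\dots,\mathcal A_N$. Suppose that under $P_i$, every action outside $\mathcal A_i$ has the same feedback law as under $P_0$ and is suboptimal by at least $\Delta$. Suppose also that for each action in $\mathcal A_i$, the feedback laws satisfy $\mathrm{KL}(P_0\|P_i)\le N/(8T)$. Then the regret averaged over $i=1,\dots,N$ is at least $\Delta T/4$.*

**Proof.** Let $n_i$ count the plays in $\mathcal A_i$. The chain rule and Pinsker's inequality give

$$\mathbb E_{P_i}n_i\le\mathbb E_{P_0}n_i+T\sqrt{N\,\mathbb E_{P_0}n_i/(16T)} .$$

By Jensen's inequality, the average of the right side is at most $T/N+T/4\le3T/4$. ∎

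It suffices to treat one entity. For $K$ entities, take independent copies with independent uniform indices $i$. From the viewpoint of one entity, the others can be simulated by internal randomization, so the lower bounds add.

**Construction.** We use $N$ budgets $a=1,\dots,N$, where $2\le N\le A$. Put

$$\delta=1/N,\quad w=\delta^\alpha,\quad W=w+\sigma\le2,\quad I_a=((a-1)\delta,a\delta),\quad z_a^\pm=a\delta\pm(1-c).$$

Let $\omega_a$ be the symmetric tent of height $w$ on $I_a$, plus $(1-c)\mathbb 1_{I_a}$. Let $\zeta:[0,1]\to\mathbb R$ rise linearly from $-2W$ to $2W$ on $[0,W^\gamma/2]$ and then continue with slope one.

The state lies in one of four unit intervals, called blocks, separated by unit gaps. At position $y\in[0,1]$ in the respective blocks, budget $a$ earns

$$y+\omega_a(y),\qquad y-\omega_a(y),\qquad z_a^++\zeta(y),\qquad z_a^-+\zeta(y).$$

Interpolate linearly across the gaps, and subtract $a\delta/2$ everywhere. This known shift does not affect the information in the feedback, so we ignore it when computing densities.

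Under $P_0$, the state is uniform on the blocks, and all budgets have the same mean. Under $P_i$, multiply the density on $I_i$ by $1+\varepsilon$ in the first block and by $1-\varepsilon$ in the second, where $0<\varepsilon\le1$. The noise is independent and triangular on $[-\sigma,\sigma]$, or zero if $\sigma=0$.

A budget $a\ne i$ has the same feedback law under $P_i$ and $P_0$. The mean of budget $i$ increases by $\frac\varepsilon2\int\omega_i\ge g/4$, where $g=\varepsilon\delta w^c$.

**Membership in the class.** The rewards are bounded and piecewise linear, with a bounded number of pieces. They are continuous if $c=1$. The tents have $\alpha$-Hölder constant at most $2$, and $\zeta$ has slope at most $16$.

Let $\nu_\pm$ be the image of Lebesgue measure on $I_a$ under $y\pm\omega_a(y)$. Both branches have slope at least $w/\delta$ in absolute value. Thus $\nu_\pm$ has mass $\delta$, has density at most $2\delta/w\le2$, and is supported within $2w$ of $z_a^\pm$.

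The first part of $\zeta$ assigns to an interval $I$ mass at most $\min\{|I|,4W\}W^{\gamma-1}/8\le|I|^\gamma$. All other parts contribute bounded densities. Hence (4) holds with an absolute constant. Rescaling states and rewards to $[0,1]$ changes only absolute constants and shrinks the noise.

**Information.** Take $a=i$. After convolution with the noise, each of $\nu_\pm$ has density at most $\min\{2\delta/w,\delta/\sigma\}\le3\delta/W$.

For $c=1$, the difference of these two densities is at most $8\delta w/W^2$. If $\sigma<w$, this follows from the preceding bound. If $\sigma\ge w$, it follows because the two maps differ by at most $2w$ and the noise density is $\sigma^{-2}$-Lipschitz.

For either value of $c$, the feedback densities under $P_i$ and $P_0$ therefore differ by at most $2gW^{-1-c}$. They differ only within $2w+\sigma$ of $z_i^\pm$, a set of length at most $8W$. On this set, the last two blocks contribute density at least $W^{\gamma-1}/32$. Bounding relative entropy by the $\chi^2$ divergence,

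$$\mathrm{KL}(P_0\|P_i)\le8W\cdot4g^2W^{-2-2c}\cdot32W^{1-\gamma}=\frac{1024\,g^2}{W^{2c+\gamma}} .$$

Choose $g=\frac1{100}\sqrt{NW^{2c+\gamma}/T}$. Since $T\ge N^5$, we have $\varepsilon\le N^2g\le1$. Lemma 5 gives regret at least

$$\tfrac1{1600}\sqrt{NW^{2c+\gamma}\,T}.$$

Taking $N=A$ gives the second term of (1). Taking $N=2$ and duplicating budgets gives the first, since then $W\ge1/2$. The larger of the two bounds proves the theorem. ∎

### 4.4 Discussion on the Regret Bound

**Sharp thresholds.** For tame rewards, $\sigma=0$ and $T\ge A^5$, the theorems give the following minimax rates.

| Dependence on the state | Assumption on the states | Regret, up to logarithms |
|---|---|---|
| Continuous, $\alpha\ge1/2$ | None | $K\sqrt T$ |
| Continuous, $\alpha<1/2$ | None | $K\sqrt{A^{1-2\alpha}T}$ |
| Lipschitz pieces with jumps | None | $K\sqrt{AT}$ |
| Lipschitz pieces with jumps | Condition (4) | $K\sqrt{A^{1-\gamma}T}$ |

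The threshold $1/2$ has a direct explanation. For continuous rewards, the layer of width $w$ has squared amplitude about $w^2$ and dimension about $w^{-1/\alpha}$. Their product stays bounded exactly when $\alpha\ge1/2$. The last row shows that jumps between Lipschitz pieces are harmless when the rewards have bounded densities.

**Vector states.** The argument extends when the singularities still occupy few reward levels.

**Proposition 1.** *Fix $d$ and let the states lie in $[0,1]^d$. Suppose $f_k(a,x)=u_{k,a}(q_{k,a}(x))$, where the $u_{k,a}$ form a tame family, continuous if $c=1$, and the $q_{k,a}:[0,1]^d\to[0,1]$ are polynomials of bounded degree. Under (4), the $\tilde O$ bounds of Theorem 1 hold with $A^{-\alpha/d}$ in place of $A^{-\alpha}$ in (1).*

**Proof.** The polynomials $q_{k,a}$ have a common Lipschitz constant. They therefore map cubes of side proportional to $h_j$ into intervals of length at most $h_j$. Composing Lemma 2(b) with $q_{k,a}$ gives a polynomial of degree $O(nr)$ on each cube. With $r=\lceil\Lambda\rceil$, we get $d_j=\tilde O(w_j^{-d/\alpha})$. The rest of Lemma 3 applies with $W=A^{-\alpha/d}+\sigma$, and the regret analysis does not use the dimension of the state. ∎

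For Lipschitz $u_{k,a}$ and no noise, this gives $\tilde O(K\sqrt T)$ for $d\le2$. It does so for $d\le3$ if the rewards have bounded densities. We do not prove a matching lower bound for $d>1$.

## 5 CONTINUOUS BUDGET SETTING

Let $\mathcal S\subseteq[0,1]^K$ be nonempty and closed under decreasing coordinates, as it is for the constraint $\sum_ka_k\le Q$.

**Theorem 3.** *Suppose each known $f_k:[0,1]^2\to[0,1]$ is $L$-Lipschitz in each variable. Allow arbitrary states, and noise as in Section 2.1.*

1. *If the rewards are tame, an algorithm achieves*
$$\mathrm{Reg}(T)=\tilde O\big(K\sqrt T+K(\sigma T)^{2/3}\big),$$
*where the hidden logarithms are powers of $\ln(eT)$.*
2. *If instead the rewards are definable in an o-minimal expansion of the real field, the same bound holds with an extra factor $O(T^\epsilon)$ for any fixed $\epsilon>0$. The constant depends on $\epsilon$ and the rewards.*
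3. *For an absolute constant $L$ and all $K,T,\sigma$, the minimax regret is $\Omega(K\sqrt T+K(\sigma T)^{2/3})$. This holds already for i.i.d. states, $\mathcal S=[0,1]^K$, and rewards with a bounded number of linear pieces in the state.*

**Proof.** For the upper bounds, restrict budgets to $\{0,1/A,\dots,(A-1)/A\}$, where

$$A=\big\lceil\min\{T,(T/\sigma^2)^{1/3}\}\big\rceil,$$

with $A=T$ when $\sigma=0$. Rounding down preserves feasibility and costs at most $KLT/A\le KL(1+(\sigma T)^{2/3})$.

Apply Theorem 1 with $c=\alpha=B=1$ and $\gamma=0$. Then $A_{\rm eff}\le2+2A\sigma^2$ and $\sigma\sqrt{AT}\le\sqrt2(\sigma T)^{2/3}$. This proves part 1. For part 2, use Lemma 1 with a fixed integer $r\ge\max\{2,4/\epsilon\}$, noting that $(AT)^{2/r}\le T^{4/r}$.

For part 3, it again suffices to consider one entity. The reward $ax+(1-a)(1-x)$ with Bernoulli states gives the classical two-expert lower bound $\Omega(\sqrt T)$, even if the states are revealed. For the other term we may assume $\sigma T\ge1$. Put

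$$N=\big\lceil(18T/\sigma^2)^{1/3}\big\rceil,\qquad \varepsilon=1/(2N)\le\sigma,\qquad x_i=(2i-1)\varepsilon .$$

Let $f(a,x)=(\varepsilon-|a-x|)_+$ for $x\in[0,1]$ and $f(a,x)=6\sigma(x-5/2)$ for $x\in[2,3]$. Interpolate linearly in $x$ between these intervals.

Under $P_i$, the state equals $x_i$ with probability $1/2$ and is otherwise uniform on $[2,3]$. Use independent triangular noise on $[-\sigma,\sigma]$. Let $P_0$ be the feedback model with the tent replaced by zero.

Budgets outside $(x_i-\varepsilon,x_i+\varepsilon)$ lose $\varepsilon/2$ and have the same feedback law as under $P_0$. For budgets inside, the densities differ by at most $\varepsilon/(2\sigma^2)$. They differ only on $[-\sigma,2\sigma]$, where both are at least $1/(12\sigma)$. The relative entropy is thus at most $9\varepsilon^2/\sigma^2\le N/(8T)$.

Lemma 5 gives regret at least $\varepsilon T/8=\Omega((\sigma T)^{2/3})$. Rescaling states and rewards to $[0,1]$ completes the proof. ∎

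The square-root rate survives noise of amplitude up to $T^{-1/4}$. Note also that the possible *mean* reward functions are the same for $\sigma=0$ and $\sigma=1$, whereas the minimax exponents are $1/2$ and $2/3$. The improvement therefore cannot come from structure in the means alone. This quantifies the distinction between correlated and structured bandits drawn in [1].

## 6 APPLICATIONS

### 6.1 Verifying Tameness

**Proof of Lemma 1.** We first show that (3) holds whenever $|u^{(r)}|$ is monotone on each piece. Fix $x$ and $0<\ell<\operatorname{dist}(x,Z)$. On an interval of length $\ell$ on one side of $x$, we have $|u^{(r)}|\ge|u^{(r)}(x)|$. The $r$-th finite difference across that interval equals $(\ell/r)^ru^{(r)}(x')$ at some intermediate point $x'$. Its absolute value is at most $2^r$. Hence $|u^{(r)}(x)|\le(2r/\ell)^r$, and we let $\ell\uparrow\operatorname{dist}(x,Z)$.

*Part 1.* In an o-minimal structure, a definable family of univariate functions is piecewise $C^r$ and piecewise monotone, with a uniformly bounded number of pieces [19]. Derivatives are definable. Apply this first to $f(a,\cdot)$ and then to $|\partial_x^rf(a,\cdot)|$.

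*Part 2.* Uniformly in $a$, the section $u$ has a bounded number of analytic pieces. On each, $P(x,u(x))=0$ for an irreducible polynomial $P$ of bounded degree, with $P_y\ne0$ along the graph. Repeated implicit differentiation gives

$$u^{(i)}(x)=N_i(x,u(x))\big/P_y(x,u(x))^{2i-1},$$

where $N_i$ is a polynomial of degree $O(i)$. By Bézout's theorem, $u^{(i)}$ either vanishes identically on the piece or has $O(i)$ zeros there. Cutting at the isolated zeros for $i=r$ and $i=r+1$ makes $|u^{(r)}|$ monotone.

*Part 3.* The restricted analytic functions generate an o-minimal structure [20]. Each section therefore has a bounded number of pieces, on each of which it equals one of the given analytic functions. Cauchy's estimates bound its $r$-th derivative there by $r!\,C_1^r$, with $C_1$ independent of $a$ and $r$. Adding a grid of mesh at most $1/C_1$ to $Z$ gives (3). ∎

### 6.2 Allocation Problems

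The examples below add caps or timeouts to models of the kind studied in [1]. All constants are fixed and positive, and rewards are normalized to $[0,1]$.

- **User allocation with a backhaul cap:** $\min\{R_{\max},\,z e^{-z}\}$, with offered load $z=\kappa(a+x)$.
- **Server assignment with a timeout:** $1-\tau/(a-x)$ if $a-x>\tau$, and zero otherwise.
- **Power allocation with overhead and a rate cap:** $\min\{R_{\max},\,(\log(1+a/(n_0+x))-R_0)_+\}$.

Each can have flat regions in the state and can be non-concave in the budget. Each is Lipschitz, and each is tame by Lemma 1. Without observation noise, Theorem 3 gives regret $\tilde O(K\sqrt T)$ for all three, with continuous budgets and arbitrary state sequences.

## 7 CONCLUDING REMARKS

For known, tame, Lipschitz rewards of a scalar state, noiseless rewards are as useful as the state itself, up to logarithmic factors in the worst-case regret. Formula (1) describes how roughness, jumps and noise weaken this conclusion.

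The logarithmic factors are large and have not been optimized. The algorithm also needs exact optimization over the marginal polytope, whereas [1] permits an approximation oracle. Allowing such oracles, and allowing reward functions that are known only approximately, are natural next steps.
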